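# Model-Based Safe Reinforcement Learning with Time-Varying Constraints: The Optimal Convergence Rate of Multi-Step Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe reinforcement learning (RL) under time-varying constraints can be built on barrier functions and $L$-step policy evaluation. Zhang *et al.* showed that this scheme converges monotonically, but gave no rate. The general bounds available for deterministic nonlinear systems give only the convergence factor $q$ of value iteration, whatever the value of $L$. This paper shows that the best possible factor is $q^L$, and attains it by adding a finite-difference correction to the policy update. The corrected algorithm stays monotone, needs only twice differentiable data, and accepts a discontinuous initial value function. The result covers nonconvex obstacles that eventually clear the target, and convex constraints that may exclude it forever. For the uncorrected algorithm, we prove the factor $q^L$ for locally analytic data and give an example in which the factor is $q$ for every $L$. A bound on the number of updates needed for safety follows.

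**Index Terms.** Safe reinforcement learning, time-varying constraints, multi-step policy evaluation, convergence rate.

## I. Introduction

In safety-critical control, it matters how many policy updates are needed before a learned policy is safe and nearly optimal. Zhang *et al.* [1] proposed a model-based RL algorithm for nonlinear systems with time-varying state and control constraints. It adds relaxed barrier functions to the cost and evaluates each policy over $L$ predicted steps. Their main result [1, Theorem 1] states that the value functions decrease to the optimal one under an initial Bellman inequality. It does not say how fast they decrease, or whether $L>1$ helps.

Earlier results on this question fall into three groups. (i) The first proves convergence of multi-step, or optimistic, policy iteration for nonlinear systems [2], [3]. Following the error along optimal trajectories, as done for policy iteration in [4], adds a rate, but it is the rate of value iteration. (ii) The second obtains the factor $\gamma^L$ for discounted Markov decision processes. The classical result [5], [6, Sec. 6.5] requires the transition operators of the policies to converge in norm. For a deterministic system this forces the closed loop to become exactly optimal after finitely many updates, since distinct deterministic transition operators are at distance two. The result of [7] concerns regularized finite models, and that of [8] assumes that an available policy already acts optimally for several steps. (iii) The third uses finite differences on a fixed mesh to make continuous-time policy iteration well posed, and obtains geometric convergence [9], [10]. To our knowledge, an $L$-fold gain in the exponent has not been established for deterministic nonlinear systems with continuous inputs and time-varying constraints.

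The difficulty is a loss of regularity. A value error of size $\epsilon$ can move the greedy control by $\sqrt\epsilon$. Each predicted step then incurs an excess cost of order $\epsilon$, which can cancel the benefit of predicting further. This paper makes three contributions.

(i) We correct the greedy control by one Newton step, computed from finite differences on a stencil wider than $\sqrt\epsilon$. The resulting algorithm has factor $q^L$ for $C^2$ data, with no smoothness of the iterates (Theorem 2). A matching lower bound holds (Theorem 1).

(ii) For the algorithm of [1] itself, we prove the factor $q^L$ when the data are analytic near the target (Theorem 3). Without regularity of the initial value function, it can coincide with value iteration for every $L$ (Proposition 2).

(iii) We bound the number of updates after which the policy satisfies the constraints (Corollary 1).

Section II states the problem and Section III the algorithm. Section IV gives the theorems, Section V the example, and Section VI the conclusions. The main proofs are in the Appendix.

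**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|x\|_Q^2=x^\top Qx$, and $s^0=1$ for all $s\ge0$. A sequence of functions $g_k$ is *uniformly $C^2$* if the $g_k$ are $C^2$ on a common ball about $0$, their derivatives of order at most two are uniformly bounded there, and their Hessians are equicontinuous at $0$. It is *uniformly analytic* if the $g_k$ have uniformly bounded holomorphic extensions to a common complex ball about $0$. The positive constants $c,C$ may change from line to line.

## II. Problem Formulation

### A. System Model and Constraints

Consider
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\tag{1}$$
where $f$ is $C^2$ and $f(0,0)=0$. The constraints $x_k\in\mathcal X_k$ and $u_k\in\mathcal U_k$ enter through relaxed barrier functions $\mathcal B_k^x$ and $\mathcal B_k^u$, as in [1], [11]. These are finite, continuous and nonnegative. They need not be convex.

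### B. Control Objective

Let $Q,R\succ0$, $\mu>0$, $\gamma\in(0,1]$, and
$$\bar r_k(x,u)=\|x\|_Q^2+\|u\|_R^2+\mu\mathcal B_k^x(x)+\mu\mathcal B_k^u(u).\tag{2}$$
A policy $\pi=(\pi_k)$ started from $x$ at time $k$ has cost $J_k^\pi(x)=\sum_{l\ge0}\gamma^l\bar r_{k+l}(x_{k+l},u_{k+l})$. The optimal cost is $J_k^*(x)$. For $V=(V_k)$, put
$$(T_\pi V)_k(x)=\bar r_k(x,\pi_k(x))+\gamma V_{k+1}(f(x,\pi_k(x))),\qquad TV=\inf_\pi T_\pi V.\tag{3}$$

We use the following standard facts. If the dynamics and stage cost are continuous and the stage cost is at least $c\|u\|^2$, then $J^*=TJ^*$, $T^N0\uparrow J^*$, and there is an optimal policy $u^*$, which satisfies $T_{u^*}J^*=J^*$. This is [2, Proposition 4], with time included in the state and the discount in the cost.

### C. Preliminary Reinforcement Learning Solution

Algorithm 1 of [1] is the iteration
$$J^{i+1}=T_{u^i}^LJ^i,\qquad T_{u^{i+1}}J^{i+1}=TJ^{i+1}.\tag{4}$$
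In [1] the control is written as a free virtual input plus two barrier forces with free gains. Zero gains are allowed, so the update minimizes over all $u\in\mathbb R^m$, as in (4). We keep the initialization of [1].

**Assumption 1 (Initialization).** $0\le J^0<\infty$ and $T_{u^0}J^0\le J^0$. As in [1], the minima in the policy updates are attained.

### D. Definition of the Convergence Factor

To state a rate, we need to describe where optimal trajectories go. We use strict dissipativity [12], [13] along a trajectory.

**Assumption 2 (Reference trajectory).** There are a bounded finite-cost trajectory $(\bar x_k,\bar u_k)_{k\ge\bar k}$ of (1), a constant $c_0>0$, and continuous functions $\phi_k$ with $|\phi_k(\xi)|\le C(\|\xi\|+\|\xi\|^2)$, such that the following holds. With $f_k(\xi,v)=f(\bar x_k+\xi,\bar u_k+v)-\bar x_{k+1}$, the functions
$$\ell_k(\xi,v)=\bar r_k(\bar x_k+\xi,\bar u_k+v)-\bar r_k(\bar x_k,\bar u_k)+\gamma\phi_{k+1}(f_k(\xi,v))-\phi_k(\xi)\tag{5}$$
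are uniformly $C^2$ and satisfy $\ell_k\ge c_0(\|\xi\|^2+\|v\|^2)$ everywhere.

Let $A_k,B_k$ be the Jacobians of $f_k$ at $0$, and let $\ell_k^{(2)}$ be the quadratic part of $\ell_k$. They define a discounted linear-quadratic (LQ) problem. If its value matrices $P_k$ are bounded, completing the square in its Bellman equation gives
$$\ell_k^{(2)}(\xi,v)+\gamma\|A_k\xi+B_kv\|_{P_{k+1}}^2=\|\xi\|_{P_k}^2+\|v-K_k\xi\|_{S_k}^2,\tag{6}$$
with $K_k$ bounded and $c_0I\preceq S_k\preceq CI$. Let $\Phi_{k,N}$ be the transition matrix of $A_j+B_jK_j$ from time $k$ to time $k+N$, and put
$$\lambda=\lim_{N\to\infty}\ \sup_{k\ge\bar k}\|\Phi_{k,N}\|^{1/N}.\tag{7}$$
For constant matrices, $\lambda$ is the closed-loop spectral radius.

**Assumption 3 (Local stability).** The $P_k$ are bounded and $\lambda<1$.

**Assumption 4 (Initial error).** For some $d\in\{0,2\}$, we have $J_k^0(x)-J_k^*(x)\le C\|x-\bar x_k\|^d$ in a tube of fixed radius about the reference. If $d=0$, then $\gamma<1$.

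**Proposition 1 (Two classes of constraints).** Let the linearization of $f$ at the origin be stabilizable. In each case below there is $\gamma_0<1$ with the stated property.

(a) *Transient obstruction.* Suppose that for $k\ge\bar k$ the barriers vanish at $0$ and are uniformly $C^2$. For $\gamma\in(\gamma_0,1]$, Assumptions 2 and 3 hold with $\bar x_k=0$, $\bar u_k=0$, $\phi_k=0$. Assumption 4 holds with $d=2$ if $J_k^0(x)\le C\|x\|^2$ near $0$ for $k\ge\bar k$.

(b) *Persistent obstruction.* Suppose that $f$ is linear and the barriers are convex and $C^2$. Suppose also that their values at $0$ are bounded, and that their Hessians are bounded and uniformly continuous, all uniformly in $k$. For $\gamma\in(\gamma_0,1)$, Assumptions 2 and 3 hold, and every optimal trajectory approaches the reference. Assumption 4 holds with $d=0$ if $J_k^0$ is bounded on bounded sets, uniformly in $k$.

**Proof.** See Appendix B. $\square$

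Case (a) is a uniform version of the setting of [1, Assumption 3], and allows nonlinear dynamics and moving nonconvex obstacles. Case (b) drops that assumption: the origin may be infeasible at all times. It includes quadratically relaxed logarithmic barriers of moving polytopes with bounded data.

**Definition 1 (Convergence factor).** Put $e^i=J^i-J^*$. Let $E_i(\delta)$ be the least constant such that $e_k^i(x)\le E_i(\delta)\|x-\bar x_k\|^d$ whenever $k\ge\bar k$ and $\|x-\bar x_k\|\le\delta$. For small $\delta$, define
$$\varrho=\limsup_{i\to\infty}E_i(\delta)^{1/i},\qquad q=\gamma\lambda^d<1.\tag{8}$$

Let $\mathcal A$ be the set of pairs $(k,x)$ from which some optimal trajectory satisfies $x_j-\bar x_j\to0$. It contains all pairs in case (b). It also contains all pairs when $\gamma=1$, because finite-cost trajectories then tend to $0$.

## III. Safe RL with Corrected Multi-Step Policy Evaluation

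Fix an iteration $i$ and a pair $(k,x)$. Write $G(u)=\bar r_k(x,u)+\gamma J_{k+1}^i(f(x,u))$ and $\hat u=u_k^i(x)$. Given $h>0$, take the stencil width $t=h\|x-\bar x_k\|^{d/2}$, with $\bar x_k=0$ for $k<\bar k$. Thus $t=h\|x\|$ in case (a) and $t=h$ in case (b), so neither case requires computing a reference.

With $\nu_1,\dots,\nu_m$ the coordinate vectors, define
$$\begin{aligned}g_j&=\frac{G(\hat u+t\nu_j)-G(\hat u-t\nu_j)}{2t},\\ H_{jl}&=\frac{G(\hat u+t\nu_j+t\nu_l)-G(\hat u+t\nu_j)-G(\hat u+t\nu_l)+G(\hat u)}{t^2}.\end{aligned}\tag{9}$$
The corrected policy is
$$u_k^{i,h}(x)=\hat u-H^{-1}g.\tag{10}$$
If $t=0$ or $H$ is singular, set $u_k^{i,h}(x)=\hat u$.

> **Algorithm 1.** Given $J^0$, $u^0$ and finite sets $\mathcal H_i\subset(0,\infty)$, repeat for $i=0,1,\dots$
>
> 1) *Correction:* form $\Pi_i=\{u^i\}\cup\{u^{i,h}:h\in\mathcal H_i\}$.
>
> 2) *Multi-step evaluation:* set, pointwise, $J^{i+1}=\min_{\pi\in\Pi_i}\min_{1\le l\le L}T_\pi^lJ^i$.
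>
> 3) *Policy update:* choose $u^{i+1}$ with $T_{u^{i+1}}J^{i+1}=TJ^{i+1}$.

**Remark 1.** The corrected policies are used only in prediction; the policy applied to the system is $u^i$. If all $\mathcal H_i$ are empty, Algorithm 1 is exactly (4), since $T_{u^i}^lJ^i$ is nonincreasing in $l$ by Theorem 1(i).

**Remark 2.** Taking the best of several policies and horizons follows [8]. Differencing on a scale above the noise is the idea of implicit filtering [14], and is related to Moser's smoothing of Newton's method [15]. What we add is the proof that (10) supplies a policy accurate enough to obtain the full benefit of $L$ steps.

## IV. Theoretical Results

Assumptions 1–4 hold throughout this section.

### A. Monotonicity and Limits on the Rate

**Theorem 1 (Convergence).** For any sets $\mathcal H_i$, Algorithm 1 has the following properties.

(i) $J^{i+1}\le T_{u^i}J^i\le J^i$, $\ J^*\le J^{u^i}\le J^i$, and $J^i\ge T^{Li}J^0$.

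(ii) The factor $\varrho$ is the same for all small $\delta$, and $\varrho\le q$. For every $\theta>\varrho$ and $(k,x)\in\mathcal A$, there is $C_{k,x}$ such that
$$0\le J_k^{u^i}(x)-J_k^*(x)\le e_k^i(x)\le C_{k,x}\theta^i\quad\text{for all }i.\tag{11}$$
In a tube about the reference, $u^*$ is unique and $\|u^i-u^*\|\le C\theta^{i/2}$.

(iii) If, in a tube about the reference,
$$e_k^0(x)\ge c\|x-\bar x_k\|^d,\tag{12}$$
then $\varrho\ge q^L$.

**Proof.** See Appendix B. $\square$

Condition (12) excludes an initial guess that is already partly exact. It holds after doubling $J^0$ in case (a), or adding a positive constant in case (b). Both operations preserve the initial Bellman inequality. Taking $L=1$ shows that under (12), $q$ is the exact factor of value iteration.

### B. Optimal Rate and Safety Guarantees

The main result is that the lower bound is attained.

**Theorem 2 (Optimal convergence factor).** Let $L\ge1$.

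(i) For every $\theta\in(q^L,1)$ there is $\bar h>0$ with the following property. Let $0<h\le\bar h$, let $i_0$ be sufficiently large, and put $h_i=h\theta^{(i-i_0)/2}$. If $\mathcal H_i$ contains a point of $[h_i,2h_i]$ for every $i\ge i_0$, then $\varrho\le\theta$. In particular, one corrected policy per iteration suffices.

(ii) With $\mathcal H_i=\{2^{-j}:0\le j\le i^2\}$, which requires no tuning, $\varrho\le q^L$. Under (12),
$$\varrho=q^L=(\gamma\lambda^d)^L.$$

**Proof.** See Appendix B. $\square$

The factor is therefore $(\gamma\lambda^2)^L$ for transient obstruction and $\gamma^L$ for persistent obstruction. By (11), the rate holds at every pair in $\mathcal A$, however far from the reference. A level-set argument of the kind used in [11] turns it into a safety guarantee.

**Corollary 1 (Safety after finitely many updates).** Suppose that $\mu\mathcal B_j^x\ge b$ outside $\mathcal X_j$ and $\mu\mathcal B_j^u\ge b$ outside $\mathcal U_j$, for all $j$. Let $(k,x)\in\mathcal A$, $\varrho<\theta<1$, and $\Delta=\gamma^Nb-J_k^*(x)>0$. If
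$$i>\frac{\log(C_{k,x}/\Delta)}{\log(1/\theta)},$$
then the trajectory of $u^i$ from $(k,x)$ satisfies all constraints at times $k,\dots,k+N$. If $\gamma=1$, it satisfies them at all times.

**Proof.** A violation at one of these times costs at least $\gamma^Nb$, whereas (11) gives $J_k^{u^i}(x)<\gamma^Nb$. $\square$

### C. Convergence Analysis of the Uncorrected Algorithm

**Theorem 3 (Analytic data).** Let $\bar x_k=0$, $\bar u_k=0$, $\phi_k=0$ and $d=2$. Suppose that $f$, the barriers, $J_k^0$ and $u_k^0$ are uniformly analytic for $k\ge\bar k$. Then iteration (4) has
$$\varrho\le(\gamma\lambda^2)^L,$$
with equality under (12). Moreover, for each $\theta>(\gamma\lambda^2)^L$, we have $\|u_k^i(x)-u_k^*(x)\|\le C\theta^i\|x\|$ for $k\ge\bar k$ and small $x$.

**Proof.** See Appendix B. $\square$

**Remark 3.** Analyticity is needed only near the origin. The logarithmic barriers of the half-space and circular constraints in [1] qualify when their parameters are bounded and the origin stays uniformly inside the unrelaxed region. So do barriers that vanish on a common neighborhood of the origin.

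## V. Example and Discussions

### A. A System on Which Uncorrected Evaluation Gains Nothing

Identify $\mathbb R^2$ with $\mathbb C$. Let $u\in\mathbb R$, $0<\lambda<1$, $\gamma=1$, and
$$f(x,u)=\lambda x\exp\!\big(-\sqrt{-1}\,(1+|x|^2)u^2\big),\qquad \bar r_k(x,u)=|x|^2+u^2.\tag{13}$$
The control only turns the state, so $u^*=0$ and $J^*=|x|^2/(1-\lambda^2)$. Assumptions 2 and 3 hold at the origin, and the number in (7) is $\lambda$.

**Proposition 2.** There is an initialization satisfying Assumptions 1 and 4 with $d=2$ for which (4) gives $J^i=T^iJ^0$ and $\varrho=\lambda^2$ for every $L$.

**Proof.** Let $\varphi(x)\in[0,2\pi)$ be the argument of $x$, with $\varphi(0)=0$. Put
$$\Omega_i=\{x:\varphi(x)<\lambda^{2i}|x|^2\},\qquad W^i=J^*+\frac{\varphi(x)}{1+|x|^2}\mathbf 1_{\Omega_i}.$$
We compute the greedy policy for $W^i$. A clockwise turn by $\alpha$ costs $\alpha/(1+|x|^2)$.

If $x\notin\Omega_{i+1}$, then $\lambda x\notin\Omega_i$, so $u=0$ is the unique minimizer and has zero excess over $J^*$. If $x\in\Omega_{i+1}$, a turn by $\alpha\le\varphi(x)$ has excess
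$$\frac{\alpha}{1+|x|^2}+\frac{\varphi(x)-\alpha}{1+\lambda^2|x|^2}.$$
This is least at $\alpha=\varphi(x)$, and larger turns cost more. Hence $TW^i=W^{i+1}\le W^i$.

In both cases the next state has argument zero or lies outside $\Omega_i$. On the set of such states the greedy control is zero and $W^i=J^*$, and this set is invariant. The remaining $L-1$ evaluation steps therefore change nothing. With $J^0=W^0$ and $u^0$ greedy, we obtain $J^i=W^i$ and $E_i(\delta)=\lambda^{2i}$. $\square$

From the same initialization, Algorithm 1 has $\varrho\le\lambda^{2L}$ by Theorem 2(ii).

### B. Implementation Issues and Discussions

**Implementation issues.** Each iteration uses one minimization per state, as in (4). Each element of $\mathcal H_i$ adds $m(m+5)/2$ evaluations of $G$ and one linear solve per state, and one $L$-step policy evaluation. The overhead is constant in Theorem 2(i), and grows with $i$ in Theorem 2(ii).

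**Discussions.** The rates are asymptotic in $i$, and their constants may depend on $L$. Like [1, Theorem 1], they concern an exact model and exactly represented value functions. Assumptions 2–4 are additional to that theorem, which asserts no rate. We do not determine the least smoothness under which the uncorrected iteration attains $q^L$.

## VI. Conclusions

For barrier-based safe RL under time-varying constraints, $L$-step evaluation can multiply the convergence exponent of value iteration by $L$, and in general by no more. The original algorithm achieves this for locally analytic data, but can gain nothing from a discontinuous initial value function. With a finite-difference correction, the full gain holds for $C^2$ data, including convex constraints that never admit the target.

## References

[1] X. Zhang, Y. Peng, B. Luo, W. Pan, X. Xu, and H. Xie, "Model-based safe reinforcement learning with time-varying state and control constraints: An application to intelligent vehicles," arXiv:2112.11217.

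[2] D. P. Bertsekas, "Value and policy iteration in optimal control and adaptive dynamic programming," arXiv:1507.01026; *IEEE Trans. Neural Netw. Learn. Syst.*, 2017.

[3] B. Luo, D. Liu, T. Huang, X. Yang, and H. Ma, "Multi-step heuristic dynamic programming for optimal control of nonlinear discrete-time systems," *Inf. Sci.*, 2017.

[4] J. de Brusse, M. Granzotto, R. Postoyan, and D. Nešić, "Policy iteration for discrete-time systems with discounted costs: Stability and near-optimality guarantees," arXiv:2403.19007.

[5] M. L. Puterman and M. C. Shin, "Modified policy iteration algorithms for discounted Markov decision problems," *Manage. Sci.*, 1978.

[6] M. L. Puterman, *Markov Decision Processes*. Wiley, 1994.

[7] Z. Li *et al.*, "Bridging the gap between Newton-Raphson method and regularized policy iteration," arXiv:2310.07211.

[8] Y. Wang, Q. Wu, P. He, and X. Tan, "Greedy-step off-policy reinforcement learning," arXiv:2102.11717.

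[9] W. Tang, H. V. Tran, and Y. P. Zhang, "Policy iteration for the deterministic control problems – a viscosity approach," arXiv:2301.00419.

[10] N. Cho and Y. Kim, "Policy iteration for stationary discounted Hamilton–Jacobi–Bellman equations: A viscosity approach," arXiv:2604.10191.

[11] C. Feller and C. Ebenbauer, "Relaxed logarithmic barrier function based model predictive control of linear systems," *IEEE Trans. Autom. Control*, 2017.

[12] L. Grüne, "Dissipativity and optimal control," arXiv:2101.12606.

[13] L. Grüne and L. Krügel, "Local turnpike analysis using local dissipativity for discrete time discounted optimal control," arXiv:2101.11295.

[14] C. T. Kelley, *Implicit Filtering*. SIAM, 2011.

[15] J. Moser, "A new technique for the construction of solutions of nonlinear differential equations," *Proc. Natl. Acad. Sci. USA*, 1961.

## Appendix

### A. Auxiliary Results

**Change of coordinates.** Let $\bar c_k$ be the cost of the reference from time $k$. Replace each value function $V_k$ by $V_k(\bar x_k+\xi)-\bar c_k-\phi_k(\xi)$, and each control $u$ by $v=u-\bar u_k$. By (5), the operators (3) become those of the problem with data $(f_k,\ell_k)$. The errors $e^i$ and the differences (9) are unchanged.

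If a trajectory has finite cost in either problem, then $\gamma^N\|\xi_{k+N}\|^2\to0$, and hence $\gamma^N\phi_{k+N}(\xi_{k+N})\to0$. Telescoping (5) shows that its two costs differ by $\bar c_k+\phi_k(\xi_k)$. Thus the transformed $J^*$ is the optimal value of the transformed problem. We work in these coordinates and keep the same symbols. Estimates are uniform in $k\ge\bar k$.

**Adapted norms.** Given $\sigma\in(\lambda,1)$, choose $\sigma_0\in(\lambda,\sigma)$ and put
$$|\xi|_k^2=\sum_{N\ge0}\sigma_0^{-2N}\|\Phi_{k,N}\xi\|^2,\qquad D_k(\delta)=\{\xi:|\xi|_k<\delta\}.$$
Then $\|\xi\|\le|\xi|_k\le C\|\xi\|$ and $|(A_k+B_kK_k)\xi|_{k+1}\le\sigma_0|\xi|_k$. Hence there is $\tau>0$ such that, for small $\xi$,
$$\|v-K_k\xi\|\le3\tau|\xi|_k\quad\Longrightarrow\quad|f_k(\xi,v)|_{k+1}\le\sigma|\xi|_k.\tag{14}$$

**Lemma 1.** Let $V\ge0$ be uniformly $C^2$ with $V_k(0)=0$. On a common ball about $0$, the minimizer defining $TV$ is unique, and it vanishes at $0$. The sequence $TV$ is uniformly $C^2$, and its quadratic part is the LQ Bellman update of that of $V$. If $V,f_k,\ell_k$ are uniformly analytic, so is the minimizer.

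**Proof.** Put $G=\ell_k+\gamma V_{k+1}\circ f_k$. Since $G(\xi,0)\le C\|\xi\|^2$ for small $\xi$ and $G\ge c_0\|v\|^2$, only controls with $\|v\|\le C\|\xi\|$ need be considered. We have $\nabla V_{k+1}(0)=0$ and $\nabla^2V_{k+1}(0)\succeq0$, so $\nabla_v^2G\succeq c_0I$ on a common ball. The implicit function theorem, real or holomorphic, now applies to $\nabla_vG=0$ with uniform constants. The Hessian of the minimum is $G_{\xi\xi}-G_{\xi v}G_{vv}^{-1}G_{v\xi}$, which gives the remaining claims. $\square$

Define the excess cost of a control by
$$a_k(\xi,v)=\ell_k(\xi,v)+\gamma J_{k+1}^*(f_k(\xi,v))-J_k^*(\xi)\ge0.$$

**Lemma 2.** For small $\delta$ and $\xi\in D_k(\delta)$, the optimal control is unique and $u_k^*(\xi)=K_k\xi+o(\|\xi\|)$. Also $J_k^*(\xi)=\|\xi\|_{P_k}^2+o(\|\xi\|^2)$. The map $F_k(\xi)=f_k(\xi,u_k^*(\xi))$ fixes $0$, and for $\xi,\xi'\in D_k(\delta)$,
$$|F_k(\xi)-F_k(\xi')|_{k+1}\le\sigma|\xi-\xi'|_k,\tag{15}$$
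$$a_k(\xi,v)\ge\tfrac12c_0\|v-u_k^*(\xi)\|^2\quad\text{for all }v\in\mathbb R^m.\tag{16}$$
There is a function $\omega$, with $\omega(r)\to0$ as $r\to0$, such that
$$\big|a_k(\xi,v)-\|v-u_k^*(\xi)\|_{S_k}^2\big|\le\omega(r)\|v-u_k^*(\xi)\|^2\tag{17}$$
whenever $r$ is small and $(\xi,v)$ and $(\xi,u_k^*(\xi))$ have norm at most $r$.

**Proof.** *Step 1: finite horizons.* By Lemma 1, each $V^N=T^N0$ is uniformly $C^2$, and its quadratic part is the $N$-stage LQ value $\|\xi\|^2_{P_k^N}$. On an optimal $N$-stage LQ trajectory, some $l<N$ has $c_0\gamma^l\|\xi_{k+l}\|^2\le\|\xi_k\|_{P_k}^2/N$. Switching to the infinite-horizon optimal policy at that time gives $0\preceq P_k-P_k^N\preceq(C/N)I$.

Fix a small $\eta>0$. We can therefore choose $N_0$ and $r_0$ such that
$$\big|\zeta^\top\big(\tfrac12\nabla^2V_k^N(\xi)-P_k\big)\zeta\big|\le\eta|\zeta|_k^2\quad\text{for all }\zeta\tag{18}$$
holds for $N=N_0$ on $D_k(r_0)$. Since $V^N$ increases with $N$,
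$$V_k^N(\xi)\ge\|\xi\|_{P_k}^2-\eta|\xi|_k^2\quad\text{on }D_k(r_0),\quad N\ge N_0.\tag{19}$$

*Step 2: a ball independent of the horizon.* We claim that for small $\delta$, every $V^N$ with $N\ge N_0$ is $C^2$ and satisfies (18) on $D_k(\delta)$. Assume this for $N$. Put $G=\ell_k+\gamma V_{k+1}^N\circ f_k$, and let $\xi\in D_k(\delta)$.

By (6) and (14), $G(\xi,K_k\xi)\le\|\xi\|_{P_k}^2+C\eta\|\xi\|^2$. Any $v$ that does at least as well has $\|v\|\le C\|\xi\|$, so its successor lies in $D_{k+1}(r_0)$. Then (6) and (19) give $\|v-K_k\xi\|\le C\sqrt\eta\|\xi\|$. For small $\eta$, the minimization is thus confined to $\|v-K_k\xi\|\le\tau|\xi|_k$.

The function $G$ is $C^2$ near the cone in (14). On this cone, half its Hessian in the direction $(\zeta,K_k\zeta+y)$ differs from $\|\zeta\|_{P_k}^2+\|y\|_{S_k}^2$ by at most
$$\eta\big(\sigma^2|\zeta|_k^2+C\|y\|^2\big)+o(1)\big(\|\zeta\|^2+\|y\|^2\big),$$
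where $o(1)\to0$ as $\delta\to0$, uniformly in $N$. For $\eta$ small, and then $\delta$ small, this is at most $\eta|\zeta|_k^2+\frac12\|y\|_{S_k}^2$. So $G$ is strictly convex in $v$ on the cone, and $V^{N+1}$ is $C^2$ by the implicit function theorem. Its Hessian in the direction $\zeta$ is the minimum over $y$ of that of $G$. This proves (18) for $N+1$.

*Step 3: the limit.* By (18), $V^N\uparrow J^*$ and the Arzelà–Ascoli theorem, $J_k^*-\|\cdot\|_{P_k}^2$ has a $C\eta$-Lipschitz gradient on $D_k(\delta)$. It vanishes at $0$ together with its gradient. Since $\eta$ is arbitrary, the expansion of $J^*$ follows, and (6) gives
$$\ell_k+\gamma J_{k+1}^*\circ f_k=\|\xi\|_{P_k}^2+\|v-K_k\xi\|_{S_k}^2+\psi_k(\xi,v).$$
Here $\nabla\psi_k(0)=0$, and $\nabla\psi_k$ is $\omega(r)$-Lipschitz on the ball of radius $r$, with $\omega(r)\to0$.

A minimizer satisfies $\|v\|\le C\|\xi\|$ and $2S_k(v-K_k\xi)=-\nabla_v\psi_k(\xi,v)$. Subtracting two such equations shows that it is unique, and that $u_k^*(\xi)-K_k\xi$ has Lipschitz constant $o(1)$ on $D_k(\delta)$. This gives (15). Expansion about the critical point $u_k^*(\xi)$ gives (17).

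Finally, fix $r_1$ with $\omega(2r_1)\le c_0/2$, and take $\delta$ much smaller than $r_1$. For $\|v\|\le r_1$, (16) follows from (17). For $\|v\|>r_1$, it follows from $a_k\ge c_0\|v\|^2-C\delta^2$. $\square$

### B. Proofs of the Main Results

**1) Proof of Proposition 1**

(a) Here $\ell_k=\bar r_k$, so Assumption 2 holds. A stabilizing gain gives $Q\preceq P_k\preceq\beta Q$, with $\beta>1$ independent of $k$ and $\gamma$. By (6),
$$\gamma\|(A_k+B_kK_k)\xi\|_{P_{k+1}}^2\le(1-1/\beta)\|\xi\|_{P_k}^2.$$
Thus $\lambda<1$ if $\gamma>1-1/\beta$.

(b) We first work in the original coordinates, with $f=Ax+Bu$. The barriers are nonnegative, bounded at $0$, and have bounded Hessians, so $\bar r_k\le C(1+\|x\|^2+\|u\|^2)$. A stabilizing gain gives
$$0\le J_k^*(x)\le\beta\|x\|_Q^2+C/(1-\gamma),$$
with $\beta>1$ independent of $\gamma$. Take any optimal trajectory from time $0$ as the reference. Along it,
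$$\gamma J_{k+1}^*(\bar x_{k+1})\le(1-1/\beta)J_k^*(\bar x_k)+C/(1-\gamma).$$
For $\gamma>1-1/\beta$ these values are bounded, and hence so is $(\bar x_k,\bar u_k)$.

Each $J_k^*$ is finite and convex. Choose $p_0\in\partial J_0^*(\bar x_0)$. If $p_k\in\partial J_k^*(\bar x_k)$, then $(\bar x_k,\bar u_k)$ minimizes $\bar r_k(x,u)+\gamma J_{k+1}^*(Ax+Bu)-p_k^\top x$. The subdifferential sum and chain rules give $p_{k+1}\in\partial J_{k+1}^*(\bar x_{k+1})$ with
$$\nabla\bar r_k(\bar x_k,\bar u_k)+\gamma[A\ \ B]^\top p_{k+1}=(p_k,0).$$
The $p_k$ are bounded, because the $J_k^*$ are uniformly bounded on bounded sets.

With $\phi_k(\xi)=p_k^\top\xi$, the function $\ell_k$ is $\bar r_k$ minus its tangent plane at the reference. It lies between $\|\xi\|_Q^2+\|v\|_R^2$ and a multiple of this quantity that is independent of $\gamma$. This proves Assumption 2.

A stabilizing gain bounds the values of both the transformed problem and its LQ approximation by $\beta'\|\xi\|_Q^2$, with $\beta'>1$ independent of $\gamma$. As in (a), both values contract by $(1-1/\beta')/\gamma$ along optimal trajectories. Take $\gamma_0=1-1/\max(\beta,\beta')$.

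In both cases, the claim about Assumption 4 follows from $J^*\ge0$. $\square$

**2) Proof of Theorem 1**

(i) This part uses the original coordinates, in which $J^i\ge0$. Suppose that $T_{u^i}J^i\le J^i$. Then $J^{i+1}\le T_{u^i}J^i\le J^i$. For $\pi\in\Pi_i$ and $1\le l\le L$, we therefore have $J^{i+1}\le T_\pi^{l-1}J^i$, so $TJ^{i+1}\le T_\pi^lJ^i$. Minimizing over $\pi$ and $l$ gives $T_{u^{i+1}}J^{i+1}\le J^{i+1}$, which closes the induction.

Iterating $T_{u^i}J^i\le J^i$ gives $J^{u^i}\le J^i$. Also $T_\pi^lJ^i\ge T^lJ^i\ge T^LJ^i$, so $J^i\ge T^{Li}J^0$ by induction.

(ii) For $i\ge1$ we have $J^{i+1}\le TJ^i$. Hence, as in [4], along any optimal trajectory,
$$e_k^{i+1}(x_k)\le\gamma e_{k+1}^i(x_{k+1}).\tag{20}$$
Together with $e^1\le e^0$, Assumption 4 and (15), this gives
$$e_k^i(\xi)\le C(\gamma\sigma^d)^i|\xi|_k^d\quad\text{on }D_k(\delta),\tag{21}$$
with $C$ independent of the sets $\mathcal H_i$.

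By (15), optimal trajectories from a small tube enter any smaller tube in a bounded number of steps, with $\|\xi_{k+l}\|\le C\|\xi_k\|$. So (20) shows that $\varrho$ does not depend on the radius. Letting $\sigma\downarrow\lambda$ in (21) gives $\varrho\le q$.

From a pair in $\mathcal A$, an optimal trajectory enters the tube in finitely many steps, so (20) gives (11). The policy bound follows from (16) and part (i):
$$\tfrac12c_0\|u_k^i(\xi)-u_k^*(\xi)\|^2\le a_k(\xi,u_k^i(\xi))\le(T_{u^i}J^i-J^*)_k(\xi)\le e_k^i(\xi).\tag{22}$$

(iii) Along the trajectory $(\xi_l,v_l)$ of a policy $\pi$ from $(k,\xi_0)$, telescoping gives
$$(T_\pi^NJ^i-J^*)_k(\xi_0)=\sum_{l<N}\gamma^la_{k+l}(\xi_l,v_l)+\gamma^Ne_{k+N}^i(\xi_N).\tag{23}$$
Let $\xi_0\in D_k(\delta/2)$, let $\xi_l^*$ be its optimal trajectory, and put $s=\|\xi_N^*\|^{d/2}\le1$. Suppose that (23), with $i=0$, is less than $\epsilon^2\gamma^Ns^2$ for some $\pi$. Then every $a_{k+l}(\xi_l,v_l)$ is less than $\epsilon^2s^2$.

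For small $\epsilon$, independent of $N$, induction using (15) and (16) gives $\xi_l\in D_{k+l}(\delta)$ and $|\xi_l-\xi_l^*|_{k+l}\le C\epsilon s/(1-\sigma)$. Then (12) gives $e_{k+N}^0(\xi_N)\ge cs^2/4$, a contradiction when $\epsilon^2<c/4$. Taking $N=Li$ and using part (i), we obtain
$$e_k^i(\xi_0)\ge\epsilon^2\gamma^{Li}\|\xi_{Li}^*\|^d.$$
For $d=0$ this proves the claim. For $d=2$, let $\xi_0\to0$ and use $\xi_N^*=\Phi_{k,N}\xi_0+o(\|\xi_0\|)$. Submultiplicativity gives $\sup_k\|\Phi_{k,N}\|\ge\lambda^N$, so $E_i(\delta)\ge\epsilon^2q^{Li}$. $\square$

**3) Proof of Theorem 2**

(i) Choose $\lambda<\sigma<\sigma_1<1$ with $(\gamma\sigma_1^d)^L<\theta$. We choose a large number $M$, then a small $\delta\le1$, then a small $\bar h\le\delta$. The constants $C$ below depend on none of these three, nor on $i$.

Put $\epsilon_i=(h_i/M)^2$. We prove that for all $i\ge i_0$,
$$e_k^i(\xi)\le\epsilon_i|\xi|_k^d\quad\text{on }D_k(\delta),\quad k\ge\bar k.\tag{24}$$
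Since $\epsilon_{i_0}=(h/M)^2$, (21) gives (24) at $i_0$ whenever $i_0$ is large enough. Assume (24) at $i$, and let $\pi$ be the corrected policy for a point of $\mathcal H_i\cap[h_i,2h_i]$.

Fix $\xi\in D_k(\delta)$. Write $w=|\xi|_k^d$, $s=\sqrt{\epsilon_iw}$, $u^*=u_k^*(\xi)$ and $\hat u=u_k^i(\xi)$. If $w=0$, then $\pi_k(\xi)=\hat u=u^*=0$ by (22), and the state stays at $0$ with no excess cost. Otherwise the stencil width satisfies
$$Ms/C\le t\le2Ms\le2\bar h\sqrt w.\tag{25}$$

*Step 1: location of the stencil.* By (22), $\|\hat u-u^*\|\le Cs\le t$ for large $M$. So all stencil points lie within $3t$ of $u^*$. For any $v$ with $\|v-u^*\|\le3t$, (15) and (25) give
$$|f_k(\xi,v)|_{k+1}\le\sigma|\xi|_k+C\bar h\sqrt w.$$
Take $C\bar h<(1-\sigma)\delta$ if $d=0$, and $C\bar h\le\sigma_1-\sigma$ if $d=2$. Then
$$f_k(\xi,v)\in D_{k+1}(\delta),\qquad|f_k(\xi,v)|_{k+1}^d\le\sigma_1^dw.\tag{26}$$

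*Step 2: accuracy of the correction.* These pairs $(\xi,v)$ have norm at most $C\delta$. Choose $\delta$ so that $\omega(C\delta)\le M^{-2}$. The function sampled in (9) is
$$G(v)=J_k^*(\xi)+a_k(\xi,v)+\gamma e_{k+1}^i(f_k(\xi,v)).$$
By (17) and (24)–(26), whenever $\|v-u^*\|\le3t$,
$$\big|G(v)-J_k^*(\xi)-\|v-u^*\|_{S_k}^2\big|\le9t^2/M^2+s^2\le Ct^2/M^2.$$
The formulas (9) are exact for quadratic functions. Hence
$$\|g-2S_k(\hat u-u^*)\|\le Ct/M^2,\qquad\|H-2S_k\|\le C/M^2.$$
For large $M$, the matrix $H$ is invertible and $\|H^{-1}\|\le1/c_0$. By (10),
$$\pi_k(\xi)-u^*=H^{-1}\big[(H-2S_k)(\hat u-u^*)-\big(g-2S_k(\hat u-u^*)\big)\big].$$
Thus $\|\pi_k(\xi)-u^*\|\le Ct/M^2$. In particular, (26) applies to $v=\pi_k(\xi)$. By (17) and (25),
$$a_k(\xi,\pi_k(\xi))\le C\epsilon_iw/M^2.\tag{27}$$

*Step 3: evaluation.* By (26), the trajectory of $\pi$ stays in the tube and $|\xi_l|_{k+l}^d\le\sigma_1^{dl}w$. Apply (27) at each step of (23), and (24) at its endpoint:
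$$e_k^{i+1}(\xi)\le(T_\pi^LJ^i-J^*)_k(\xi)\le\Big[\frac{CL}{M^2}+(\gamma\sigma_1^d)^L\Big]\epsilon_iw.$$
For large $M$ the bracket is at most $\theta$. Since $\epsilon_{i+1}=\theta\epsilon_i$, this proves (24) at $i+1$. Hence $\varrho\le\theta$.

(ii) Fix $\theta\in(q^L,1)$ and take $h=\bar h$. For large $i_0$, we have $2^{-i^2}\le h_i\le1$ for all $i\ge i_0$. So $\mathcal H_i$ meets $[h_i,2h_i]$, and part (i) gives $\varrho\le\theta$. Let $\theta\downarrow q^L$. Equality under (12) follows from Theorem 1(iii). $\square$

**4) Proof of Theorem 3**

We use the classical view of (4) as an inexact Newton method [5], [7]. It is applied to holomorphic functions, where the contraction (14) leaves room for Cauchy estimates on a fixed domain. Fix $\theta\in(q^L,1)$, and choose $\sigma$ so that $p=\gamma\sigma^2$ satisfies $p^L<\theta$.

*Step 1: holomorphic greedy policies.* Extend $|\cdot|_k$ to $\mathbb C^n$ by the same formula; (14) remains valid. For a sequence $V$ of holomorphic functions on the balls $|z|_k<\delta$, put
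$$[V]=\sup_k\ \sup_{0<|z|_k<\delta}|V_k(z)|/|z|_k^2.$$
Let $\mathsf P_k(z)=z^\top P_kz$ and $\mathcal N=\{V:[V-\mathsf P]\le\eta\}$, where $\eta$ is small and $\delta\le\eta$. The constants below are independent of $\eta$ and $\delta$.

For $V\in\mathcal N$ and $y=v-K_kz$, write
$$\ell_k(z,v)+\gamma V_{k+1}(f(z,v))=\mathsf P_k(z)+y^\top S_ky+\psi_V(z,y).$$
By (6) and (14), for $V,W\in\mathcal N$ and $\|y\|\le3\tau|z|_k$,
$$|\psi_V|\le([V-\mathsf P]+C\delta)|z|_k^2,\qquad|\psi_V-\psi_W|\le[V-W]\,|z|_k^2.$$
On $\|y\|\le\tau|z|_k$, Cauchy's estimates give
$$\|\nabla_y\psi_V\|\le C([V-\mathsf P]+\delta)|z|_k,\quad\|\nabla_y^2\psi_V\|\le C\eta,\quad\|\nabla_y(\psi_V-\psi_W)\|\le C[V-W]\,|z|_k.$$
For small $\eta$, the map $y\mapsto-\frac12S_k^{-1}\nabla_y\psi_V$ is a $\frac12$-contraction of this ball. Its fixed point gives the unique critical control $\pi_V(z)$ there. This control is holomorphic in $z$, as a uniform limit of holomorphic iterates. The same estimates give
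$$\|\pi_V(z)-\pi_W(z)\|\le C[V-W]\,|z|_k,\qquad[V-T_{\pi_V}V]\le C([V-\mathsf P]+\delta).\tag{28}$$
Since $\pi_W$ is critical for $W$ and the Hessian in $v$ is bounded,
$$[T_{\pi_V}W-T_{\pi_W}W]\le C[V-W]^2.\tag{29}$$

*Step 2: agreement with (4).* Suppose that $i\ge1$ and that $V^i\in\mathcal N$ equals $J^i$ on the real balls. By Lemma 2, $e_k^i(x)\le2\eta|x|_k^2$ there if $\delta$ is small. For small $\eta$, (22) and Lemma 2 then give $\|u_k^i(x)-K_kx\|\le\tau|x|_k$. The minimizer $u_k^i(x)$ is a critical point, so it equals $\pi_{V^i}(x)$. By (14), $V^{i+1}:=T_{\pi_{V^i}}^LV^i$ is holomorphic on the same complex balls and equals $J^{i+1}$ on the real ones.

*Step 3: the residual.* Write $\pi=\pi_{V^i}$ and $\beta_i=[V^i-T_\pi V^i]$. By (14), $[T_\pi V-T_\pi W]\le p[V-W]$. Hence
$$[V^{i+1}-V^i]\le\frac{\beta_i}{1-p},\qquad[V^{i+1}-T_\pi V^{i+1}]\le p^L\beta_i.\tag{30}$$
If $V^{i+1}\in\mathcal N$, then (29) and (30) give a constant $C_1$ with
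$$\beta_{i+1}\le p^L\beta_i+C_1\beta_i^2.\tag{31}$$

*Step 4: entry into $\mathcal N$.* Assumptions 1 and 4 give $J_k^0(0)=0$ and $u_k^0(0)=0$. By Lemma 1 and composition, each $J^i$ is uniformly analytic, on a ball that may depend on $i$. By (21) and Lemma 2, its quadratic part differs from $\mathsf P$ by at most $Cp^i$.

Choose $i_1\ge1$ large, and then $\delta$ small. By (28), we can arrange that the extension $V^{i_1}$ of $J^{i_1}$ satisfies
$$[V^{i_1}-\mathsf P]\le\frac\eta2,\qquad\beta_{i_1}\le\min\Big\{\frac{\theta-p^L}{C_1},\ \frac{\eta(1-p)(1-\theta)}2\Big\}.$$
By induction, (30) keeps every later iterate in $\mathcal N$, and (31) gives $\beta_i\le\beta_{i_1}\theta^{i-i_1}$.

On the real balls, $J^i\to J^*$ and $u^i\to u^*$ by Theorem 1. Summing the increments in (30) and (28) yields
$$e_k^i(x)\le C\theta^i\|x\|^2,\qquad\|u_k^i(x)-u_k^*(x)\|\le C\theta^i\|x\|$$
for $i\ge i_1$. The finitely many earlier iterations are covered by (21) and (22), after enlarging $C$. Letting $\theta\downarrow q^L$ gives $\varrho\le q^L$, and Theorem 1(iii) gives equality under (12). $\square$
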